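# Horizon-Independent Safe Gains for PID Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PID Q-Learning adds integral and derivative feedback to Q-Learning in order to speed it up when the discount factor $\gamma$ is close to $1$. We ask how far its gains can move from those of Q-Learning before convergence is lost on some MDP. We prove that this distance does not shrink with the horizon: one fixed neighborhood of gains gives almost sure convergence on every finite MDP, for every $\gamma<1$. We also find the exact long-horizon rate of the mean dynamics. The guarantee depends on the convexity of the Bellman operator. The corresponding radius is $\Theta((1-\gamma)^{\beta/2})$ for zero-sum Markov games and $\Theta((1-\gamma)^{\beta})$ under arbitrary policy switching, where $\beta$ is the decay factor of the integrator. Finally, we exhibit gains for which PID TD Learning converges for every policy of every MDP, while PID Q-Learning cycles on a deterministic MDP.

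## 1 Introduction

Q-Learning is slow on long-horizon problems because the Bellman operator contracts only by the factor $\gamma$. Farahmand and Ghavamzadeh (2021) addressed the analogous problem for Value Iteration (VI) by passing the Bellman residual through a Proportional-Integral-Derivative (PID) controller. Bedaywi, Rakhsha, and Farahmand (2024) turned this into two sample-based algorithms, PID TD Learning and PID Q-Learning. They proved that the first converges under an eigenvalue condition on the gains and the transition matrix, and left the second unanalyzed.

A learner does not know the transition matrix, so it cannot check such a condition. It needs gains that work in every environment. The gains $(\kappa_p,\kappa_I,\kappa_d)=(1,0,0)$, which give ordinary Q-Learning, have this property. How much room is there around them?

One would expect the room to vanish as $\gamma\to1$, since a perturbation must fit within the contraction margin $1-\gamma$. For PID VI it does vanish: the gains $(\kappa_p,0,0)$ diverge on a two-state cycle once $\kappa_p>2/(1+\gamma)$. We show that the sample-based algorithm behaves differently. Our contributions are:

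- We prove that PID Q-Learning converges on all finite MDPs for an open set of gains that is independent of $\gamma$ and of the size of the MDP. We also determine the long-horizon rate of its mean dynamics (Section 4).
- We find the exact order of the safe radius for zero-sum games and for arbitrary policy switching. Both tend to zero, so no argument that also covers either setting can give our guarantee (Section 5.1).
- For every proportional gain, we show that the derivative gains that are safe for MDPs lie strictly between those safe for games and those safe for policy evaluation. The two outer sets are found in closed form (Section 5.2).

## 2 Background

Consider an MDP with finite state set $\mathcal X$, finite action set $\mathcal A$, transition kernel $\mathcal P$, rewards in $[0,1]$ with mean $r$, and discount factor $\gamma\in[0,1)$. The Control problem is to find the fixed point $Q^*$ of
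$$(T^\star Q)(x,a)=r(x,a)+\gamma\sum_{x'}\mathcal P(x'|x,a)\max_{a'}Q(x',a').$$
Policy Evaluation (PE) is the case of one action per state. In a zero-sum Markov game, $a$ is a pair of actions, and the maximum is replaced by the value of the matrix game $Q(x',\cdot)$ (Littman, 1994).

We write $|v|$ for the maximum norm of a vector and $\|v\|=\sup_t|v(t)|$ for a signal. Convolution in time is denoted by $*$ and acts on each coordinate. The $j$-fold convolution of $h$ is $h^{*j}$, the unit mass at $t$ is $\delta_t$, and $f^\pm=\max(\pm f,0)$.

### 2.1 PID Q-Learning

Fix $\alpha\ne0$ and $\beta\in(0,1)$ throughout, and let $g=(\kappa_p,\kappa_I,\kappa_d)$. The algorithm of Bedaywi et al. (2024) stores $\tilde Q=(Q,z,Q')$. From a sample $(X,A,R,X')$ it forms $\widehat{\mathrm{BR}}=R+\gamma\max_{a'}Q(X',a')-Q(X,A)$. It then updates the three entries at $(X,A)$ simultaneously:
$$
\begin{aligned}
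Q&\gets Q+\mu\,[\kappa_p\widehat{\mathrm{BR}}+\kappa_I(\beta z+\alpha\widehat{\mathrm{BR}})+\kappa_d(Q-Q')],\\
z&\gets z+\mu\,[\beta z+\alpha\widehat{\mathrm{BR}}-z],\\
Q'&\gets Q'+\mu\,[Q-Q'].
\end{aligned}\tag{1}
$$
The learning rate $\mu$ is a function of the visit count of $(X,A)$. With one action, (1) is PID TD Learning. For games, the maximum is again replaced by the value.

## 3 Safe Gains

Let $k=\kappa_p+\kappa_I\alpha$ and $k_0=(1-\beta)\kappa_p+\kappa_I\alpha$. At each state-action pair, the mean ordinary differential equation (ODE) of (1) is
$$
\dot{\tilde Q}=A_g\tilde Q+B_g\,T^\star Q,\qquad
A_g=\begin{bmatrix}\kappa_d-k&\kappa_I\beta&-\kappa_d\\-\alpha&\beta-1&0\\1&0&-1\end{bmatrix},\quad
B_g=\begin{bmatrix}k\\ \alpha\\0\end{bmatrix}.\tag{2}
$$
It has the equilibrium $\tilde Q^*=(Q^*,0,Q^*)$. Define
$$\Phi(q)(x,a)=\sum_{x'}\mathcal P(x'|x,a)\Big[\max_{a'}(Q^*+q)(x',a')-\max_{a'}Q^*(x',a')\Big],$$
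so that $T^\star(Q^*+q)=Q^*+\gamma\Phi(q)$. For both MDPs and games,
$$\Phi(0)=0,\qquad \Phi_i(q)-\Phi_i(q')\le\max_j(q_j-q_j').\tag{3}$$
For MDPs, each coordinate $\Phi_i$ is also convex.

**Definition 1.** The gains $g$ are *$\gamma$-safe for Control* if $\tilde Q^*$ is globally asymptotically stable for (2) in every finite MDP with discount factor $\gamma$. Safety for *PE* and for *Games* is defined in the same way.

The gains are *$\gamma$-safe for Switching* if, in every such MDP, all solutions tend to $\tilde Q^*$ when $\Phi(q)(x,a)$ is replaced by $\sum_{x',a'}\mathcal P(x'|x,a)\pi_t(a'|x')q(x',a')$. Here $(\pi_t)$ is an arbitrary measurable family of randomized policies.

In each setting, gains are *safe* if they are $\gamma$-safe for all $\gamma<1$.

Switching is the continuous-time form of the relaxation used in joint spectral radius analyses (Section 6). The next result connects Definition 1 to the algorithm.

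**Proposition 1.** *(a) If $g$ is $\gamma$-safe for Control, then (1) converges almost surely to $\tilde Q^*$ on every finite MDP with discount factor $\gamma$, under standard conditions on learning rates and visits (Assumption 1). The same holds for PE and Games.*

*(b) Suppose (2) has a nonconstant periodic orbit in a deterministic MDP or game. Then (1), with synchronous updates and a schedule satisfying Assumption 1, fails to converge from some initial $\tilde Q$.*

Equation (2) says that $Q$ is a linearly filtered copy of $T^\star Q$. The filter has impulse response $h(t)=[1\ 0\ 0]\,e^{A_gt}B_g$ for $t\ge0$, with $h(t)=0$ for $t<0$. Its Laplace transform is
$$H(s)=\frac{(s+1)(ks+k_0)}{s(s+1-\kappa_d)(s+1-\beta)+(s+1)(ks+k_0)},\tag{4}$$
where the denominator is $\det(sI-A_g)$. If $A_g$ is Hurwitz, then $h$ decays exponentially, has bounded variation, and satisfies $\int h=1$.

**Definition 2.** The gains $g$ are *monotone* if $A_g$ is Hurwitz and $h\ge0$.

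The gains $\bar g=(1,0,0)$ are monotone, with $h(t)=e^{-t}$. For monotone gains the filter is an average over the past, and the usual contraction argument applies. However, there are gains arbitrarily close to $\bar g$ for which $h$ changes sign, such as $(1,0,\kappa_d)$ with small $\kappa_d>0$. For these, $\gamma\int|h|>1$ on long horizons, and that argument fails.

## 4 Theoretical Guarantees

### 4.1 Convergence Guarantee

**Theorem 1 (Convergence of PID Q-Learning).** *Let $g_0$ be monotone, for example $g_0=\bar g$. There are a neighborhood $\mathcal U$ of $g_0$ and constants $C,c>0$, depending only on $g_0,\alpha,\beta$, with the following property. For every $g\in\mathcal U$, every finite MDP, and every $\gamma\in[0,1)$, the solutions of (2) satisfy*
$$|\tilde Q(t)-\tilde Q^*|\le Ce^{-c(1-\gamma)t}\,|\tilde Q(0)-\tilde Q^*|.$$
*In particular, under Assumption 1, PID Q-Learning with any $g\in\mathcal U$ converges almost surely on every finite MDP.*

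The proof follows a different quantity from the error. Let $\nu\ge0$ be a kernel of mass at most one. By Jensen's inequality, applying a convex $\Phi$ to a signal $q$ cannot increase the largest coordinate of $q-\nu*q$. The filter $h$ need not preserve such a bound for any one kernel. We construct an infinite family of kernels with polynomial tails whose bounds $h$ preserves jointly: each bound on the filter's output is an average of bounds on its input. One passage around the feedback loop then contracts the whole family by $\gamma$, with no factor $\int|h|$. Appendix B gives the details.

### 4.2 Acceleration Result

The same estimate identifies the rate on long horizons. By (4), the mean of the filter is
$$m=\int t\,h(t)\,dt=\frac{1-\kappa_d}{\kappa_p+\kappa_I\alpha/(1-\beta)}.$$

**Theorem 2.** *Let $g\in\mathcal U$ and $\epsilon\in(0,1)$. There are $C_\epsilon<\infty$ and $\gamma_\epsilon<1$ such that, in every finite MDP with $\gamma\ge\gamma_\epsilon$, the solutions of (2) satisfy*
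$$|\tilde Q(t)-\tilde Q^*|\le C_\epsilon\exp\Big(-(1-\epsilon)\frac{(1-\gamma)t}{m}\Big)|\tilde Q(0)-\tilde Q^*|.$$

The factor $1/m$ cannot be improved in any MDP. Errors that are constant across state-action pairs obey a linear equation. That equation has a mode $e^{-\rho t}$ with $\gamma H(-\rho)=1$, and $\rho\sim(1-\gamma)/m$ as $\gamma\to1$.

Q-Learning has $m=1$. At $\kappa_p=1$, small positive values of $\kappa_d$ and $\kappa_I\alpha$ therefore improve the rate on all long-horizon MDPs at once, with no mixing or action-gap assumption. This comparison concerns the mean dynamics at a given learning rate. It is not a sample complexity bound.

## 5 Limits of Safety

### 5.1 Games and Arbitrary Switching

For each setting in Definition 1, let the *safe radius* $R(\gamma)$ be the supremum of those $\delta$ for which all $g$ with $|g-\bar g|\le\delta$ are $\gamma$-safe.

**Theorem 3 (Safe radii).** *As $\gamma\to1$, with constants depending only on $\alpha$ and $\beta$,*
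$$R_{\rm Control}=\Theta(1),\qquad R_{\rm Games}=\Theta\big((1-\gamma)^{\beta/2}\big),\qquad R_{\rm Switching}=\Theta\big((1-\gamma)^{\beta}\big).$$

Within distance $\delta$ of $\bar g$, the largest possible mass $\eta$ of $h^-$ has order $\delta^{1/\beta}$. An arbitrary switching signal can match the sign of $h$, which amplifies errors by $1+\Theta(\eta)$ per passage around the loop. The value of a game can change only as quickly as $Q$ does, and this limits the amplification to $1+\Theta(\eta^2)$. For MDPs, Theorem 1 shows that there is no sustained amplification.

### 5.2 Policy Evaluation and Control

Theorem 1 suggests that Control might be exactly as forgiving as PE. It is not.

**Theorem 4.** *Fix $\kappa_p>0$ and $\kappa_I=0$, and consider $\kappa_d\in[0,1)$. Let*
$$\underline\kappa=\big((1-\sqrt{\kappa_p})^+\big)^2,\qquad \overline\kappa=1+\kappa_p-\sqrt{\kappa_p^2+2\kappa_p}.$$

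*(a) The gains are safe for Games if and only if $\kappa_d\le\underline\kappa$. The same holds for Switching.*

*(b) They are safe for PE if and only if $\kappa_d\le\overline\kappa$.*

*(c) There is $\epsilon>0$ such that they are safe for Control when $\kappa_d\le\underline\kappa+\epsilon$, and not safe when $\kappa_d\ge\overline\kappa-\epsilon$. Whenever $|\kappa_d-\overline\kappa|\le\epsilon$ and $\gamma\ge1-\epsilon$, the ODE (2) has a nonconstant periodic orbit in some finite deterministic MDP.*

For $\kappa_p=1$ the thresholds are $0$ and $2-\sqrt3$. Every positive derivative gain then fails on some game, although all sufficiently small ones work on every MDP. For $\kappa_d$ slightly below $2-\sqrt3$, the eigenvalue condition of Bedaywi et al. (2024, Theorem 1) holds for every policy of every MDP, yet PID Q-Learning can cycle.

## 6 Related Work

The closest work is that of Bedaywi et al. (2024), whose guarantees cover PE. For accelerated VI, Goyal and Grand-Clément (2023) and Akian et al. (2022) analyze fixed policies through their spectra. The former also express the Control iteration as a time-varying linear system, relate its stability to a joint spectral radius, and observe divergence numerically.

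Lee (2026a) shows that heavy-ball Q-value iteration improves on the plain iteration when a projected joint spectral radius is strictly below the full one. The admissible momentum there depends on the MDP. Lee (2026b) treats a corrected heavy-ball Q-Learning by the same method. These papers study constant-step recursions and certify stability under arbitrary switching. To our knowledge, Theorem 1 is the first guarantee for PID or momentum Q-Learning that holds on all MDPs for gains at which such certificates are impossible.

The classical convergence theory of Q-Learning covers MDPs and games together, because it uses only nonexpansiveness (Szepesvári and Littman, 1999). Theorems 3 and 4 show that the two settings separate under PID feedback.

Several of our tools come from other areas. Kernels of the form $\delta_0-\nu$ are the multipliers of Zames and Falb (1968), who use them in $L_2$ inequalities for monotone nonlinearities. We use a family of them in pointwise inequalities. Combining convexity with smoothing is familiar from the numerical analysis of Bellman equations (Krylov, 2000). The continuation argument in Lemma 1 follows Megretski and Rantzer (1997). Lemma 6 is a version of the $\ell_1$ small-gain theorem (Dahleh and Ohta, 1988).

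The analysis of games propagates a concave modulus of continuity, as Kiselev et al. (2007) do for a partial differential equation. The MDP counterexample exploits the dispersion that makes some $L_2$-stable difference schemes unstable in the maximum norm (Thomée, 1965). In convex optimization, Lessard et al. (2016) found heavy-ball cycles at parameters that are stable on quadratics.

## 7 Conclusion

PID Q-Learning has a region of gains around Q-Learning that is safe on every finite MDP at every horizon. No such region exists for games or for arbitrary switching. Safety for policy evaluation does not imply safety for Control.

The results have limitations. We give no numerical value for the radius in Theorem 1, and the one implicit in the proof is small. Theorem 4 does not locate the exact boundary for Control. We do not claim that the periodic orbits attract nearby trajectories. Finally, the gains are fixed and the learning rates depend on visit counts, so gain adaptation and function approximation are not covered.

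## A Proofs for Safe Gains (Section 3)

In the appendices, $C$ and $c$ denote positive constants that may change between lines. Let $N_t(i)$ count the updates of pair $i$ up to and including iteration $t$.

**Assumption 1 (Learning rates and visits).**

(i) The schedule $\mu$ is positive and eventually nonincreasing, with $\sum_t\mu(t)=\infty$ and $\sum_t\mu(t)^2<\infty$. For each $y\in(0,1)$, we have $\sup_t\mu(\lfloor yt\rfloor)/\mu(t)<\infty$ and $\sum_{l\le yt}\mu(l)/\sum_{l\le t}\mu(l)\to1$.

(ii) For some deterministic $\Delta>0$, almost surely $\liminf_tN_t(i)/t\ge\Delta$ for all $i$. For $y>0$, let $t'$ be the first index greater than $t$ with $\sum_{l=t}^{t'}\mu(l)\ge y$. For all $i,j,y$, the ratio $\sum_{l=N_t(i)}^{N_{t'}(i)}\mu(l)\big/\sum_{l=N_t(j)}^{N_{t'}(j)}\mu(l)$ converges almost surely as $t\to\infty$.

These are essentially the assumptions of Bedaywi et al. (2024). We first give two lemmas, one for proving safety and one for refuting it. The first concerns the equation
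$$q=h*(\theta\Phi(q)+d)\quad\text{on }\mathbb R.\tag{5}$$

**Lemma 1.** *Let $A_g$ be Hurwitz and let $\Phi$ satisfy (3). Suppose there is $K$ such that, for all $\theta\in[0,\gamma]$, all bounded measurable $q,d$ satisfying (5) obey $\|q\|\le K\|d\|$. Then $\tilde Q^*$ is globally asymptotically stable for (2).*

*Proof.* For bounded $d$ vanishing on $t<0$, the Volterra equation (5) has a unique locally bounded solution vanishing on $t<0$. Call $\theta$ good if this solution is bounded for every such $d$. Zero is good.

Let $\theta$ be good, and let $\theta<\theta'\le\min(\gamma,\theta+1/(2K))$. Up to time $T$, the solution $q$ for $(\theta',d)$ agrees with the solution for $\theta$ with input $(d+(\theta'-\theta)\Phi(q))1_{[0,T]}$. Hence
$$\sup_{t\le T}|q|\le K\|d\|+\tfrac12\sup_{t\le T}|q|,$$
and $\theta'$ is good. After finitely many steps, $\gamma$ is good.

For a solution of (2), the error $y=\tilde Q-\tilde Q^*$ satisfies
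$$y(t)=e^{A_gt}y(0)+\gamma\int_0^te^{A_g(t-s)}B_g\,\Phi(Q(s)-Q^*)\,ds.\tag{6}$$
Let $f(t)$ be the $Q$-component of $e^{A_gt}y(0)$, and let $q=Q-Q^*-f$. Extend both by zero to $t<0$. Then (5) holds with $\theta=\gamma$ and
$$d=\gamma(\Phi(q+f)-\Phi(q)),\qquad |d(t)|\le|f(t)|\le Ce^{-c|t|}|y(0)|.\tag{7}$$
So $q$ is bounded, with $\|q\|\le CK|y(0)|$, and (6) gives Lyapunov stability.

Since $h$ has bounded variation, $q$ is Lipschitz. If $t_n\to\infty$, a subsequence of $q(\cdot+t_n)$ converges locally uniformly to a bounded solution of (5) with $d=0$. By hypothesis this solution is zero. Thus $q(t)\to0$, and $y(t)\to0$ by (6). ∎

**Lemma 2.** *Let $A_g$ be Hurwitz. Consider a finite deterministic MDP with real rewards and successor map $x'(x,a)$. Suppose that continuous $L$-periodic functions $V_x$, not all constant, satisfy*
$$V_x(t)=\max_a\big[r(x,a)+\gamma(h*V_{x'(x,a)})(t)\big].$$
*Then (2) has a nonconstant periodic orbit, and this remains true after rescaling the rewards into $[0,1]$. The same holds for games.*

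*Proof.* Set
$$\tilde Q(t)(x,a)=\int_0^\infty e^{A_gs}B_g\big[r(x,a)+\gamma V_{x'(x,a)}(t-s)\big]ds.$$
Its first component is the bracket in the statement, so it solves (2) and is not constant. Replacing $r$ by $c_1r+c_2$ with $c_1>0$ multiplies solutions by $c_1$ and adds $c_2/(1-\gamma)$ to $Q$ and $Q'$. ∎

### Proof of Proposition 1

(a) We use Theorems 1 and 2 of Yu et al. (2023), which extend Borkar and Meyn (2000). They concern asynchronous stochastic approximation under Assumption 1 and the following conditions:

- The drift $F$ is Lipschitz, and $F(\lambda y)/\lambda\to F_\infty(y)$ locally uniformly as $\lambda\to\infty$.
- The origin is globally asymptotically stable for $\dot y=F_\infty(y)$.
- The noise is a martingale difference with conditional second moment at most $C(1+|y|^2)$.

The iterates then converge almost surely to a compact invariant set of $\dot y=F(y)$.

Here $F$ is the right side of (2), and $F_\infty$ is the same field with zero rewards. Safety applies to both. Bounded rewards give the noise condition. By global asymptotic stability, the only nonempty compact invariant set is $\{\tilde Q^*\}$.

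(b) Let $F$ be $K$-Lipschitz, with $K\ge1$, and take $\mu(l)=1/(4K(l+1))$. Write $\mu_t$ for the rate used at iteration $t$. The synchronous update is $S_t(y)=y+\mu_tF(y)$. It is a bijection whose inverse is $e^{2K\mu_t}$-Lipschitz.

Let $\bar y_t$ be the point of the periodic orbit at time $\sum_{l<t}\mu_l$. Then $|S_t(\bar y_t)-\bar y_{t+1}|\le C\mu_t^2$. For $j\le t$, set $y_j^t=S_j^{-1}\circ\cdots\circ S_{t-1}^{-1}(\bar y_t)$. We have
$$|y_j^{t+1}-y_j^t|\le C\mu_t^2\exp\Big(2K\sum_{l\le t}\mu_l\Big)\le C(t+1)^{-3/2}.$$
The limits $y_j=\lim_ty_j^t$ satisfy $y_{j+1}=S_j(y_j)$ and $|y_j-\bar y_j|\to0$. This run of the algorithm accumulates on the whole orbit. ∎

## B Proofs for Convergence and Acceleration Results (Section 4)

Fix monotone gains $g_0$ with impulse response $h_0$. Constants in this appendix are uniform for $g$ near $g_0$ and do not depend on the MDP or on $\gamma$. Let $w(t)=1/(1+t^2)$, so that $\int w=\pi$ and $w*w\le2\pi w$.

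**Lemma 3.** *There are $b<\infty$ and a neighborhood $\mathcal U$ of $g_0$ such that the following holds for each $g\in\mathcal U$. The matrix $A_g$ is Hurwitz, and there is a probability density $p\le C$ on $[0,b]$, with mean $m$, for which $f_j=h^{*j}*(h-p)$ satisfies*
$$\sum_{j\ge0}\ \sup_{0\le s\le(j+1)b}|f_j(t+s)|\le\frac{w(t)}{100}\qquad\text{for all }t\in\mathbb R.\tag{8}$$

*Proof.* Constants in this proof do not depend on $b$. For small $\delta=|g-g_0|$, the matrix $A_g$ is Hurwitz, $|h(t)|\le Ce^{-2ct}$, and $|h(t)-h_0(t)|\le C\delta e^{-2ct}$.

Choose a compact interval $I\subset(0,\infty)$ on which $h_0>0$. Let $\chi_0,\dots,\chi_8$ be polynomials on $I$, extended by zero, with $\int t^i\chi_j(t)\,dt=1_{\{i=j\}}$ for $0\le i,j\le8$. For $b>\max I$, set
$$p_0=h^+1_{[0,b]},\qquad p=p_0+\sum_{j=0}^8\chi_j\int t^j(h-p_0)(t)\,dt,\qquad \vartheta=\delta+e^{-cb}.$$
Since $h^-\le|h-h_0|$, both $|h-p_0|$ and $|h-p|$ are at most $C\vartheta e^{-ct}$ on $t\ge0$. Hence $p\ge0$ when $\vartheta$ is small. The moments of $p$ and $h$ of orders $0,\dots,8$ agree. It follows that the Fourier transform $\hat f_0(\zeta)$ and its first two derivatives are bounded by $C\vartheta\min(|\zeta|,1)^7$.

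We also have, uniformly for small $\delta$,
$$|H(i\zeta)|^2\le(1+c\zeta^2)^{-1}.$$
Near zero this follows from $|H(i\zeta)|^2=1-(\int t^2h-m^2)\zeta^2+O(\zeta^4)$, because the density $h_0$ has positive variance. For large $|\zeta|$ it follows from $|H(i\zeta)|\le C/|\zeta|$. On the remaining compact set it follows by continuity, because the Fourier transform of a probability density has modulus below one away from zero.

The first two derivatives of $H(i\zeta)$ are bounded. For $j\ge4$, Fourier inversion applied to $H^j\hat f_0$ and to its second derivative therefore gives
$$|f_j(t)|+\frac{t^2|f_j(t)|}{(j+1)^2}\le C\vartheta\int\frac{\min(|\zeta|,1)^7}{(1+c\zeta^2)^{(j-2)/2}}\,d\zeta\le\frac{C\vartheta}{(j+1)^4}.$$
For $j\le3$, the same final bound follows from exponential decay.

For $0\le s\le(j+1)b$, we have $1+t^2\le1+2(t+s)^2+2(j+1)^2b^2$. Taking $b\ge1$, we get
$$(1+t^2)|f_j(t+s)|\le Cb^2\vartheta(j+1)^{-2}.$$
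The sum in (8) is thus at most $Cb^2(\delta+e^{-cb})w(t)$. Choose $b$ large, and then $\delta$ small. ∎

Fix $g\in\mathcal U$ and set $\nu=w/20$. The next lemma constructs the family described in Section 4.1.

**Lemma 4.** *There is a family $\mathcal M$ of signed measures on $\mathbb R$ with these properties.*

*(i) It contains $\delta_0-\nu$ and $-\nu$.*

*(ii) Each member has the form $\delta_0-\nu'$ or $-\nu'$, where $0\le\nu'\le2\nu$. In particular, $\int\nu'<1$.*

*(iii) For each $M\in\mathcal M$, there are $M^\sigma\in\mathcal M$, for $\sigma\in[0,b]$, such that every bounded $u$ satisfies*
$$(M*h*u)(t)=\int p(\sigma)\,(M^\sigma*u)(t-\sigma)\,d\sigma.$$

*Proof.* For a finite, possibly empty, sequence $\xi=(\xi_0,\dots,\xi_{l-1})$ in $[0,b]$, let
$$e_\xi(t)=\sum_{j<l}f_j(t+\xi_0+\dots+\xi_j),\qquad E_\xi=\delta_0+e_\xi.$$
Let $\mathcal M$ consist of all the measures
$$(\delta_0-\nu)*E_\xi=\delta_0-(\nu+\nu*e_\xi-e_\xi),\qquad -\nu*E_\xi=-(\nu+\nu*e_\xi).$$
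The empty sequence gives (i). By (8), $|e_\xi|\le\nu/5$ and $|\nu*e_\xi|\le(2\pi/100)\nu$, which gives (ii).

Write $\sigma\xi$ for the sequence obtained by putting $\sigma$ in front of $\xi$. By definition,
$$e_{\sigma\xi}(t-\sigma)=(h-p+h*e_\xi)(t),$$
and the right side does not depend on $\sigma$. Therefore
$$\int p(\sigma)(E_{\sigma\xi}*u)(t-\sigma)\,d\sigma=\big((p+h-p+h*e_\xi)*u\big)(t)=(E_\xi*h*u)(t).$$
Applying this identity to $(\delta_0-\nu)*u$ and to $-\nu*u$ gives (iii). ∎

**Lemma 5.** *Let $\Phi$ satisfy (3) and have convex coordinates. Let $\theta\in[0,1)$ and $U_\theta=\sum_{n\ge0}\theta^np^{*n}$. All bounded $q,d$ satisfying (5) obey*
$$|q(t)|\le C\,(U_\theta*w*|d|)(t)\qquad\text{for all }t.$$

*Proof.* Let $\nu'\ge0$ have mass at most one. Since $\Phi(0)=0$, Jensen's inequality gives $\nu'*\Phi_i(q)\ge\Phi_i(\nu'*q)$. Apply (3) to the pair $(q,\nu'*q)$ and to the pair $(0,\nu'*q)$. By Lemma 4(ii), this yields
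$$(M*\Phi_i(q))(t)\le\max_j(M*q_j)(t)\qquad(M\in\mathcal M).\tag{9}$$

Define
$$a(t)=\sup_{M\in\mathcal M}\max_j\,\big((M*q_j)(t)\big)^+,\qquad Z=U_\theta*w*|d|.$$
The function $a$ is bounded. It is measurable because it is a supremum of continuous functions. Convolve (5) with $M$, and use Lemma 4(iii) and (9). This gives
$$a\le p*\big(\theta a+|d|+2\nu*|d|\big)\le\theta\,p*a+C\,w*|d|,$$
where we used $p\le Cw$. Iterating, we obtain $a\le CZ$.

It remains to recover $q$ from $a$. Fix $i$ and let $u=\Phi_i(q)$. By Lemma 4(i) and (9),
$$u\le a+\nu*u,\qquad -\nu*u\le a.$$
We have $\sum_{j\ge1}\nu^{*j}\le2\nu$ and $w*Z\le2\pi Z$. Iterating the first inequality therefore gives $u\le a+2\nu*a\le CZ$. The second then gives
$$\nu*|u|=2\nu*u^+-\nu*u\le CZ.$$
Finally, $|h|\le C\nu$ and $w*|d|\le Z$, so $|q_i|\le|h|*(|u|+|d|)\le CZ$. ∎

### Proof of Theorems 1 and 2

Lemma 5 verifies the hypothesis of Lemma 1 with $K=C/(1-\gamma)$. So $g$ is safe for Control, and Proposition 1 gives almost sure convergence.

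For the rates, apply Lemma 5 to the bounded signals in (7) and substitute into (6). Exponentially decaying kernels are bounded by $Cw$, so
$$|y(t)|\le C\,(U_\gamma*w)(t)\,|y(0)|.\tag{10}$$

Let $S_n$ be a random walk from zero with step density $p$. Then $(U_\gamma*w)(t)=\sum_n\gamma^n\,\mathbb E\,w(t-S_n)$. The steps are nonnegative and have a bounded density, so the expected number of visits to any unit interval is at most $C$. Hence $\sum_n\mathbb E\,w(t-S_n)\le C$. In particular, $|y(t)|\le C|y(0)|$ for all $t\ge0$.

Let $t\ge1$ and split the sum at $n=(1-\epsilon/2)t/m$. The later terms contribute at most $C\exp(-(1-\epsilon/2)(1-\gamma)t/m)$. For each earlier term, Hoeffding's inequality gives $\mathbb P(S_n>(1-\epsilon/4)t)\le e^{-c_\epsilon t}$. These $O(t)$ terms therefore contribute at most $C_\epsilon/t$ in total.

At $t_*=\tau m/(1-\gamma)$, with $\tau\ge1/m$, inequality (10) now gives
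$$|y(t_*)|\le\Big(Ce^{-(1-\epsilon/2)\tau}+\frac{C_\epsilon(1-\gamma)}{\tau}\Big)|y(0)|.$$
For Theorem 1, fix $\epsilon=1/2$ and take $\tau$ so large that the bracket is at most $1/2$ for all $\gamma$. For Theorem 2, first choose $\tau$ so that the first term is at most $\frac12e^{-(1-\epsilon)\tau}$. Then choose $\gamma_\epsilon$ so that the second term has the same bound.

The ODE is autonomous, so either estimate can be iterated over intervals of length $t_*$. The bound $|y(t)|\le C|y(0)|$ covers the last partial interval. ∎

## C Proofs for Games and Switching (Section 5.1)

In Lemmas 6–8, $A_g$ is Hurwitz. For a period $L$ and an integer $N$, let $\Lambda=(L/N)\mathbb Z/L\mathbb Z$ be the grid of $N$ phases.

**Lemma 6.** *The gains are $\gamma$-safe for Switching if $\gamma\int|h|<1$, and are not if $\gamma\int|h|>1$.*

*Proof.* Let $q=Q-Q^*$, extended by zero to $t<0$. As in (6), $|q|\le|f|+\gamma|h|*|q|$ with $f$ decaying exponentially. If $\gamma\int|h|<1$, taking suprema shows that $q$ is bounded. Taking upper limits then shows that $q\to0$, and hence $\tilde Q\to\tilde Q^*$.

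Suppose $\gamma\int|h|>1$. Let $v$ be $L$-periodic, with $v(-t)=\operatorname{sgn}h(t)$ for $0\le t<L$. For large $L$ and then large $N$, we have $\gamma\,h*v>1$ on $[-L/N,L/N]$.

Take the states $(\pm,\tau)$ for $\tau\in\Lambda$, and let an action be a choice of the next state. Give the action $(\pm,\tau)$ the error $\pm\gamma(h*v)(t+\tau)$. At every time, one of these errors exceeds $1$ and another is below $-1$. So we can choose $\pi_t(\cdot\,|(\pm,\tau))$ measurably to make their average $\pm v(t+\tau)$. The formula in the proof of Lemma 2 then gives a nonzero periodic solution for the error. ∎

For games we use the concave modulus
$$\omega(\tau)=\int_0^\tau(1-s/\ell)^+ds,\qquad \tfrac12\min(\tau,\ell)\le\omega(\tau)\le\min(\tau,\ell/2),$$
where $\ell\ge1$ is a parameter. Write $[v]=\sup_{s\ne t}|v(s)-v(t)|/\omega(|s-t|)$.

**Lemma 7.** *Suppose $h=p+\rho$ as measures on $[0,\infty)$, where $p$ is a probability measure dominating $\frac14$ times Lebesgue measure on $[0,1]$. Suppose that, for some $\eta\in(0,1/128]$,*
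$$\|\rho\|_{\rm TV}\le\eta,\qquad \int_0^\infty|\rho((t,\infty))|\,dt\le\eta.$$
*If $\gamma(1+512\eta^2)<1$, then the gains are $\gamma$-safe for Games.*

*Proof.* Take $\ell=1/(64\eta)\ge2$. We claim that $[h*v]\le(1+512\eta^2)[v]$. Let $[v]\le1$, consider increments over a distance $\tau>0$, and put $\sigma=\min(\tau,1/2)$.

The function $v$ is $1$-Lipschitz and $\rho$ has total mass zero. So $\rho*v$ is $\eta$-Lipschitz, and integration by parts bounds it by $\eta$. Its increments are at most $\eta\min(\tau,2)\le4\eta\sigma$.

Suppose $\tau\le\ell-1$. The rotation $x\mapsto x+\sigma\bmod1$ preserves Lebesgue measure on $[0,1]$. Applying it in the first term below gives
$$
\begin{aligned}
\Big|\int_0^1\big(v(t+\tau-x)-v(t-x)\big)dx\Big|&\le(1-\sigma)\,\omega(\tau-\sigma)+\sigma\,\omega(\tau+1-\sigma)\\
&=\omega(\tau)-\frac{\sigma(1-\sigma)}{2\ell}.
\end{aligned}
$$
The increments of $p*v$ are thus at most $\omega(\tau)-\sigma/(16\ell)=\omega(\tau)-4\eta\sigma$. Those of $h*v$ are then at most $\omega(\tau)$.

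If $\tau>\ell-1$, then $\omega(\tau)\ge\ell/4$. The increments of $h*v$ are at most $\omega(\tau)+2\eta\le(1+512\eta^2)\omega(\tau)$. This proves the claim.

Now let bounded $q,d$ satisfy (5) with $\theta\le\gamma$. Since $h$ has bounded variation, $[q]<\infty$ and $[h*d]\le C\|d\|$. By (3), $[\Phi(q)]\le[q]$. The claim gives
$$[q]\le\frac{C\|d\|}{1-\gamma(1+512\eta^2)}.$$
Finally, (5) and $\int h=1$ imply
$$(1-\gamma)|q(t)|\le|q(t)-\theta\Phi(q(t))|\le\Big(\frac\ell2[q]+\|d\|\Big)\int|h|.$$
So Lemma 1 applies. ∎

For the converse, define $G(t)=\int_t^\infty h$ for $t\in\mathbb R$. The step response of the filter overshoots exactly where $G<0$.

**Lemma 8.** *Suppose $|h(t)|\le C_0e^{-c_0t}$ and $\eta=\max_{a\ge0}\int_a^{a+1}G^->0$. There is $c_1>0$, depending only on $C_0$ and $c_0$, such that if $\gamma(1+c_1\eta^2)>1$, then (2) has a nonconstant periodic orbit in some finite deterministic game.*

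*Proof.* **Step 1: the filter enlarges increments of every length.** Fix $\tau>0$. Put $\bar\tau=\min(\tau,1)$ and $D(s)=G(s-\tau)-G(s)$. For a bounded Lipschitz function $f$ and $v(t)=f(-t)$,
$$(h*v)(-\tau)-(h*v)(0)=\int f'D.\tag{11}$$
Also, $D=0$ on $s<0$, and $|D(s)|\le C\bar\tau e^{-c_0(s-\tau)}$ on $s\ge\tau$.

Some interval $I\subset[0,\infty)$ of length $\bar\tau$ has $\int_IG^-\ge\eta\bar\tau/2$. Integrating the identity $G(s)=\sum_{j\ge1}D(s+j\tau)$ over $I\cap\{G<0\}$ gives $\int_\tau^\infty D^-\ge\eta\bar\tau/2$. Hence $E=\{s\in[\tau,\tau+\ell]:D(s)<0\}$ satisfies
$$-\int_ED\ge\bar\tau(\eta/2-C/\ell).$$

Let $\psi(s)=(1-|2s-\tau|/\ell)^+$, and choose $f$ with $f'=\psi-\frac121_E$. An increment of $f$ over a length $x$ lies between $-\frac12\min(x,\ell)$ and $\omega(x)$. So $[f]\le1$.

The function $W(t)=\int_t^{t+\tau}\psi$ has $W(0)=\omega(\tau)$. Since $\psi(0)=\psi(\tau)$, it also has $|W'(t)|\le\min(2\tau,4t)/\ell$ for $t\ge0$. Therefore $\int\psi D=\int hW\ge\omega(\tau)-C\bar\tau/\ell$. Altogether,
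$$\int f'D\ge\omega(\tau)+\bar\tau(\eta/4-C_1/\ell),$$
where $C_1\ge\eta$ depends only on $C_0$ and $c_0$. Take $\ell=8C_1/\eta$ and $c_1=1/(64C_1)$. Since $\omega(\tau)\le\ell\bar\tau$, the increment (11) is at least $(1+c_1\eta^2)\omega(\tau)$.

**Step 2: periodic signals.** Let $L\ge4\ell$. Give the circle $\mathbb R/L\mathbb Z$ the metric $\Omega(s,t)=\omega(\operatorname{dist}(s-t,L\mathbb Z))$. Let $\mathcal W$ be the set of functions that are $1$-Lipschitz for $\Omega$ and vanish at zero. It is symmetric and compact in the uniform norm.

For $\tau\le L/2$, the restriction of $f$ to $[0,\tau+L/4]$ is $1$-Lipschitz for $\Omega$, because the complementary arc has length at least $\ell$. Extend it to the circle with the same Lipschitz constant. This changes (11) by at most $Ce^{-c_0L/4}\omega(\tau)$.

Fix a large $L$. There is then $\lambda>1$ such that, for all $s,t$, some $v\in\mathcal W$ and $\sigma\in\mathbb R$ satisfy
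$$\gamma(h*v)(s+\sigma)-\gamma(h*v)(t+\sigma)\ge\lambda\,\Omega(s,t).$$

Choose a finite $\epsilon$-net $v_1,\dots,v_J$ in $\mathcal W$. Let $\mathcal B$ be the set of tuples $u=(u_j)$ of continuous $L$-periodic functions with $\|u_j-v_j\|\le\epsilon$. For $u\in\mathcal B$, write $q_j=\gamma h*u_j$.

A uniform change of $2\epsilon$ in $v$ changes $h*v$ by a $C\epsilon$-Lipschitz function. Moreover, $\Omega(s,t)\ge(\ell/L)\operatorname{dist}(s-t,L\mathbb Z)$. For small $\epsilon$, every $u\in\mathcal B$ therefore satisfies
$$\max_{j,\,\sigma\in\mathbb R}\big[q_j(s+\sigma)-q_j(t+\sigma)\big]\ge\Omega(s,t)\qquad\text{for all }s,t.\tag{12}$$

**Step 3: a finite game.** For $u\in\mathcal B$, define
$$\mathcal F(u)_i(t)=\max_{s\in\Lambda}\ \min_{j,\,\sigma\in\Lambda}\big[v_i(s)-q_j(s+\sigma)+q_j(t+\sigma)\big].$$
By (12), each inner minimum is at most $v_i(s)-\Omega(s,t)+O(1/N)\le v_i(t)+O(1/N)$. Choosing $s$ nearest to $t$ gives $\mathcal F(u)_i(t)\ge v_i(t)-O(1/N)$. Both errors are uniform on $\mathcal B$.

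For large $N$, the continuous map $\mathcal F$ thus sends $\mathcal B$ into a uniformly Lipschitz subset of $\mathcal B$. Schauder's theorem gives a fixed point $u$. By (12), some $u_j$ is not constant.

Take the states $(i,\tau)$ with $\tau\in\Lambda$. The maximizer chooses $s\in\Lambda$. The minimizer chooses a function that assigns a reply $(j,\sigma)$ to each $s$. The reward is $v_i(s)-q_j(s+\sigma)$, computed at the fixed point, and the next state is $(j,\tau+\sigma)$.

Put $V_{(i,\tau)}(t)=u_i(t+\tau)$. The matrix game in Lemma 2 has a pure saddle point, at which the minimizer uses the best-reply function. Its value is $\mathcal F(u)_i(t+\tau)=V_{(i,\tau)}(t)$. So Lemma 2 applies. ∎

### Proof of Theorem 3

Theorem 1 bounds $R_{\rm Control}$ below. The gains $(0,0,0)$ never change $Q$, so $R_{\rm Control}\le1$.

**Lower bounds for Games and Switching.** Let $|g-\bar g|\le\delta$, with $\delta$ small. At $\bar g$, the denominator of (4) is $(s+1)^2(s+1-\beta)$.

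Consider the circles of radius $\beta/3$ around $-1$ and $-(1-\beta)$. They enclose all poles of $H(s)-1/(s+1)$, and this difference is $O(\delta)$ on them. The second circle encloses at most one pole, which is simple, lies at $-(1-\beta)+O(\delta)$, and has residue $O(\delta)$. Laplace inversion gives
$$|h(t)-e^{-t}|\le C\delta\,e^{-(1-\beta-C\delta)t}\qquad(t\ge0).$$

Set $t_1=\beta^{-1}\log(1/(K\delta))$, where $K$ is a large constant. For small $\delta$,
$$|h(t)-e^{-t}|\le\frac{2C}K\begin{cases}e^{-t},&0\le t\le t_1,\\ e^{-t_1}e^{-(1-\beta)(t-t_1)/2},&t\ge t_1.\end{cases}$$
For large $K$, it follows that $h\ge0$ on $[0,t_1]$, $h\ge1/4$ on $[0,1]$, and $G(t_1)\ge0$.

The measure $p=h1_{[0,t_1]}+G(t_1)\delta_{t_1}$ therefore meets the hypotheses of Lemma 7 with $\eta=Ce^{-t_1}=O(\delta^{1/\beta})$. Also $\int|h|\le1+\eta$. Lemmas 7 and 6 give safety for $\delta\le c(1-\gamma)^{\beta/2}$ and $\delta\le c(1-\gamma)^\beta$, respectively.

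**Upper bounds.** Take $g=(1,\iota/\alpha,0)$ with small $\iota>0$. The Laplace transform of $G$ on $[0,\infty)$ is
$$\frac{1-H(s)}s=\frac{s+1-\beta}{(s+1)(s+1-\beta+\iota)}.$$
Hence
$$G(t)=\frac{\beta e^{-t}}{\beta-\iota}\Big(1-e^{(\beta-\iota)(t-t_0)}\Big),\qquad t_0=\frac{\log(\beta/\iota)}{\beta-\iota}.$$
On $[t_0+1,t_0+2]$, we have $-G\ge ce^{-t_0}\ge c\,\iota^{1/\beta}$.

Lemma 8 applies with constants uniform in $\iota$. It gives a periodic orbit when $\iota=C(1-\gamma)^{\beta/2}$ and $\gamma$ is near $1$. Moreover, $\int|h|\ge1+2\max G^-$, so Lemma 6 refutes safety for Switching when $\iota=C(1-\gamma)^\beta$. ∎

## D Proofs for Policy Evaluation and Control (Section 5.2)

An MDP cannot take minima, so the construction in Lemma 8 is not available. Instead we rebuild a signal as the upper envelope of translates of one sharp peak. Write $\operatorname{osc}v=\max v-\min v$.

**Lemma 9.** *Let $A_g$ be Hurwitz and $n\ge4$. Let $v$ be a nonconstant $L$-periodic $C^2$ function, and let $q=\gamma^nh^{*n}*v$. Suppose a compact interval $I$ of length less than $L$ satisfies*
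$$\max_Iq''<\min v'',\qquad \sup_{t\notin I+L\mathbb Z}q(t)<\max_Iq-\operatorname{osc}v.\tag{13}$$
*Then (2) has a nonconstant periodic orbit in some finite deterministic MDP with discount factor $\gamma$.*

*Proof.* Since $|H(i\zeta)|^n=O(|\zeta|^{-4})$, the map $u\mapsto q_u=\gamma^nh^{*n}*u$ is bounded from continuous $L$-periodic functions to $C^2$. Choose $\epsilon<\frac12\operatorname{osc}v$ so small that (13) holds with $q_u$ in place of $q$ throughout $\mathcal B=\{u:\|u-v\|\le\epsilon\}$. Define
$$r_u(\sigma)=\min_s\,[v(s-\sigma)-q_u(s)].$$

By the second inequality in (13), the minimizers lie in $I$ modulo $L$. By the first, the bracket is strictly convex on $I$. So there is a unique minimizer $s(\sigma)\in I$, and it is continuous in $\sigma$. Since $s(\sigma)$ is bounded, the map $\sigma\mapsto s(\sigma)-\sigma$ is onto $\mathbb R$. Therefore
$$v(t)=\max_{\sigma\in\mathbb R}\,[r_u(\sigma)+q_u(t+\sigma)]\qquad\text{for all }t.$$

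Let $\mathcal F(u)(t)$ be the same maximum restricted to $\sigma\in\Lambda$. The bracket is Lipschitz in $\sigma$ and in $t$, uniformly on $\mathcal B$. For large $N$, the continuous map $\mathcal F$ thus sends $\mathcal B$ into a relatively compact subset of itself. By Schauder's theorem it has a fixed point $u$, which is not constant by the choice of $\epsilon$.

Take the states $(i,\tau)\in\{0,\dots,n-1\}\times\Lambda$ and the actions $\sigma\in\Lambda$. For $i\ge1$, every action gives reward zero and leads to $(i-1,\tau)$. At $(0,\tau)$, action $\sigma$ gives reward $r_u(\sigma)$ and leads to $(n-1,\tau+\sigma)$. The functions $V_{(i,\tau)}(t)=\gamma^i(h^{*i}*u)(t+\tau)$ satisfy the hypothesis of Lemma 2. ∎

**Lemma 10.** *Let $A_g$ be Hurwitz, and suppose $\log H(s)=-ms+\chi s^3+O(s^4)$ near zero, with $\chi>0$. Then there are $n\ge4$, a nonconstant trigonometric polynomial $v$, and an interval $I$ such that $q=h^{*n}*v$ satisfies (13).*

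*Proof.* Consider the real trigonometric polynomials
$$F(x)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{ijx},\qquad f(x)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{i(jx+j^3)}.$$

Since $1/(2\pi)$ is irrational, the method of Weyl (1916) gives
$$\sup_x\Big|\sum_{j=1}^Je^{i(jx+j^3)}\Big|=o(J).$$
The estimate is uniform in $x$ because differencing twice removes the linear term and leaves geometric sums with ratios $e^{6il_1l_2}\ne1$. Partial summation yields $\|f\|=o(J)$ and $\|f''\|=o(J^3)$.

The function $F(x)=\sin^2(Jx/2)/(J\sin^2(x/2))$ is the Fejér kernel, with $F(0)=J$. For $|x|\le1/J$, termwise differentiation gives $F''(x)\le-\cos(1)(J^3-J)/6$. The kernel decreases on $[0,2\pi/J]$ and is at most $J/4$ on $[2\pi/J,\pi]$. Also $F(1/J)/J\to4\sin^2(1/2)<0.95$.

For a large fixed $J$, the pair $(v,q)=(f,F)$ therefore satisfies (13) with $I=[-1/J,1/J]$.

Let $\zeta_n=(\chi n)^{-1/3}$ and $v_n(t)=f(\zeta_nt)$. For each fixed $j$, the expansion of $\log H$ gives
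$$H(ij\zeta_n)^ne^{ijnm\zeta_n}\to e^{-ij^3}.$$
Thus $x\mapsto(h^{*n}*v_n)(nm+x/\zeta_n)$ converges to $F$ in $C^2$. Condition (13) is open in $C^2$. It is also invariant under translating $q$ and under rescaling time in both functions. So it holds for large $n$. ∎

### Proof of Theorem 4

With $\kappa_I=0$ we have $k=\kappa_p$, the matrix $A_g$ is Hurwitz, and
$$H(s)=\frac{k(s+1)}{P(s)},\qquad P(s)=s^2+(1-\kappa_d+k)s+k.$$
The roots of $P$ are real exactly when $\kappa_d\le(1-\sqrt k)^2$.

**(a)** If $\kappa_d=0$, then $h(t)=ke^{-kt}\ge0$. If $0<\kappa_d\le\underline\kappa$, then $P(s)=(s+a_1)(s+a_2)$ with $0<a_1\le\sqrt k<1$. The factorization
$$H(s)=\frac k{s+a_2}\Big(1+\frac{1-a_1}{s+a_1}\Big)$$
shows again that $h\ge0$. In both cases, bounded solutions of (5) satisfy $\|q\|\le\|d\|/(1-\theta)$. Lemmas 1 and 6 give safety for Games and Switching.

Now let $\kappa_d>\underline\kappa$. The Laplace transform of $G$ is $(s+1-\kappa_d)/P(s)$. If the roots of $P$ are not real, $G$ is a nonzero damped sinusoid and takes negative values.

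If the roots are real, then $k>1$. Their product is $k$ and $P(-1)=\kappa_d>0$, so both lie to the left of $-1$. Evaluating the transform at $-1$ gives $\int_0^\infty e^tG(t)\,dt=-1$, so $G$ again takes negative values. Lemmas 8 and 6 refute safety for $\gamma$ near $1$.

**(b)** Triangularize the transition matrix. The eigenvalues of the linear ODE (2) are the zeros of $\det(sI-A_g)(1-\gamma\lambda H(s))$, where $\lambda$ ranges over the eigenvalues of the transition matrix. We have
$$|P(i\zeta)|^2-k^2(1+\zeta^2)=\zeta^4+\big((1-\kappa_d)^2-2k\kappa_d\big)\zeta^2.$$
The coefficient of $\zeta^2$ is nonnegative exactly when $\kappa_d\le\overline\kappa$. In that case $|H|\le1$ on the closed right half-plane, by the maximum principle, and no eigenvalue lies there.

Otherwise, $H$ maps the open right half-plane onto an open set that meets $\{|z|>1\}$. This set contains a point $1/(\gamma\lambda)$ with $\gamma<1$ and $\lambda$ a root of unity. The ODE is then unstable on a deterministic cycle with eigenvalue $\lambda$.

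**(c)** The gains with $\kappa_d=\underline\kappa$ are monotone. Part (a) and Theorem 1 give safety on $[0,\underline\kappa+\epsilon]$. Part (b) refutes safety for $\kappa_d>\overline\kappa$.

It remains to treat a neighborhood of $\overline\kappa$. At $\kappa_d=\overline\kappa$, write $P(s)=k(1+x_1s)(1+x_2s)$. Then $x_1+x_2=1+m$ with $m=(1-\kappa_d)/k>0$, and $x_1x_2=1/k$. The identity $(1-\kappa_d)^2=2k\kappa_d$ becomes $x_1^2+x_2^2=1$. It follows that $1-x_1^3-x_2^3=m^2(m+3)/2$. Expanding the logarithms gives
$$\log H(s)=-ms+\frac{m^2(m+3)}6s^3+O(s^4).$$

Lemma 10 supplies $n$, $v$, and $I$. With these fixed, $\gamma^nh^{*n}*v$ depends continuously in $C^2$ on $(\kappa_d,\gamma)$. So (13) holds for all $(\kappa_d,\gamma)$ sufficiently close to $(\overline\kappa,1)$, and Lemma 9 gives the periodic orbit. ∎
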